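\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{mathtools,amssymb,amsthm,dsfont,times}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[The L\o kka--Zervos dichotomy for competing shareholders]{The L\o kka--Zervos dichotomy for competing shareholders: Markov equilibria in a diffusion model}
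\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several shareholders with a common discount rate draw dividends from one nondegenerate diffusion. Each has her own nondecreasing bound on the dividend rate and her own proportional cost of injecting capital. The slope of the drift stays below the discount rate by a fixed margin, and no concavity is assumed. We determine all equilibria in Markov strategies. Such a strategy consists of a feedback dividend rate, a bounded feedback injection rate and a pledged share of the shortfall at zero; deviations may be singular and history dependent. In every such equilibrium, dividends follow thresholds and nothing is injected at a positive surplus.

We prove that the game without injections has exactly one Markov equilibrium, for any number of unequal shareholders. Let $p_i^d$ be the marginal value at zero of shareholder $i$ in that equilibrium, and let $\beta_i$ be her injection cost. In the full game, bankruptcy at zero is a Markov equilibrium outcome if and only if $\max_i p_i^d/\beta_i\leq1$, and perpetual rescue is one whenever $\sum_i p_i^d/\beta_i\geq1$. The second condition is also necessary for two shareholders and for identical bounds. It is not necessary in general, and the exact criterion is a finite-dimensional maximization. The L\o kka--Zervos dichotomy thus becomes a pair of overlapping regimes.

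\medskip
\noindent AMS 2020 Subject Classifications: 91A15, 93E20, 60J60, 60J70.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about a firm whose surplus is a one-dimensional diffusion and whose dividends and capital injections are decided by several shareholders, each acting in her own interest. The model is that of Gu\'erin, Mata, Renaud and Roch \cite{GMRR26}, with $N$ controllers in place of one. Shareholder $i$ withdraws at a rate bounded by a function $F_i$ of the surplus, and she pays $\beta_i>1$ for each unit of capital that she injects.

For a sole owner, the question of whether to rescue the firm has a simple answer. L\o kka and Zervos \cite{LZ08} found, in a Brownian model, that it is optimal either never to inject or always to prevent ruin. Lindensj\"o and Lindskog \cite{LL20} treated a related problem with singular dividends. For absolutely continuous dividends, the Brownian case is studied in \cite{RRS,MFRS26}. A diffusion with concave drift and concave bound is studied in \cite{GMRR26}, building on \cite{GMRR24}. There the decision reduces to one test: rescue is optimal when the marginal value at zero of the problem without injections exceeds the cost of capital.

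These results treat the owners as a single decision maker. Once they act separately, the retained surplus is a common resource and a rescue is a public good. The same issue arises for harvesting and seeding models such as \cite{HT19,EMS26} when several fleets exploit one stock. Ekstr\"om and Lindensj\"o \cite{EL23} studied the dividend side of this game, with constant bounds and no injections. They characterized a threshold equilibrium for identical players. For unequal bounds, they proved that a threshold equilibrium exists and that the thresholds are ordered like the bounds. To carry the dichotomy over to several owners, one has to answer two further questions:
\begin{itemize}
\item Does competition determine the dividend policy, so that there are well-defined marginal values to test against the costs?
\item When is the firm rescued in equilibrium, and when is it allowed to fail?
\end{itemize}

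The first is a uniqueness problem for a system of Hamilton--Jacobi--Bellman (HJB) equations with discontinuous coupling. General results on bang-bang games give existence \cite{Mannucci04,HM14}, and deterministic differential games can have a continuum of Markov equilibria \cite{TM90}. To our knowledge, uniqueness for unequal bounds was not known, even for constant bounds and among threshold strategies. As for the second question, games of singular contribution to a public good appear in \cite{FRS17,Kwon22}, and a dividend game between two separate firms appears in \cite{DGV23}. These models do not combine withdrawals from a common surplus with a choice between rescue and ruin.

We answer both questions for the Markov strategies defined in Section~\ref{sec:model}, under Assumption~\ref{ass:main}. Theorem~\ref{thm:structure} shows that in every Markov equilibrium each shareholder uses a single dividend threshold and injects nothing at a positive surplus. This does not follow from one-player results, because a rival's arbitrary feedback destroys the conditions on the drift that those results need. We instead remove the shareholders one at a time, starting from the highest threshold.

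Theorem~\ref{thm:unique} shows that the game without injections has exactly one Markov equilibrium. The proof does not use monotonicity of best responses. It rests on the fact that all shareholders who are still waiting have proportional value functions. The concavity of the last of these functions then bounds the values of all those who are already withdrawing.

Let $p_i^d$ be the marginal value at zero of shareholder $i$ in this equilibrium. Our main result, Theorem~\ref{thm:main}, splits the test of \cite{GMRR26} in two:
\begin{enumerate}
\item A Markov equilibrium in which the firm fails at zero exists if and only if $\max_i p_i^d/\beta_i\leq1$, and its outcome is then unique.
\item A Markov equilibrium in which the firm is always rescued exists if $\sum_i p_i^d/\beta_i\geq1$. This condition is necessary when $N\leq2$ or when the bounds are identical. For general $N$ and $F_i$, the exact criterion is a maximization over an explicit compact set.
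\end{enumerate}
Proposition~\ref{prop:example} shows that the sum condition can fail to be necessary with three shareholders and constant coefficients. Corollary~\ref{cor:common} concerns $N\geq2$ shareholders with a common cost, in a firm that a sole owner would rescue at some cost. It gives an interval of costs on which both outcomes are equilibria, followed by an interval on which only the sole owner would rescue.

The contrast between a maximum and a sum is familiar from the static provision of an indivisible public good \cite{BL89}. Here, each willingness to pay is produced by the dividend game and changes with the way the cost is shared. This dependence is the source of the counterexample.

\subsection{Model and problem formulation}\label{sec:model}

Fix an integer $N\geq1$, a discount rate $q>0$ and costs $\beta_1,\dots,\beta_N>1$. The following assumption is in force throughout.

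\begin{assump}\label{ass:main}
The functions $\mu$, $\sigma$, $F_1,\dots,F_N$ are defined on $[0,\infty)$, and:
\begin{enumerate}
\item $\mu$ is continuous, and $x\mapsto\mu(x)-(q-\delta)x$ is nonincreasing for some $\delta\in(0,q]$;
\item $\sigma$ is Lipschitz and $\inf\sigma>0$;
\item each $F_i$ is continuous, nondecreasing, positive on $(0,\infty)$ and of at most linear growth.
\end{enumerate}
\end{assump}

Slope conditions like (1) go back to \cite{SLG84}. The coefficients of \cite{GMRR26} satisfy Assumption~\ref{ass:main}, apart from the trivial bound $F\equiv0$.

A \emph{Markov strategy} of shareholder $i$ is a triple $\pi_i=(\ell_i,k_i,\theta_i)$. The dividend rate $\ell_i$ is a Borel function with $0\leq\ell_i\leq F_i$. The injection rate $k_i\geq0$ is a bounded Borel function. The \emph{pledge} $\theta_i\in[0,1]$ is the share that she offers to pay of the capital needed to keep the surplus nonnegative. Rates that agree almost everywhere are identified. A \emph{profile} $\pi=(\pi_1,\dots,\pi_N)$ is required to satisfy $\sum_j\theta_j\leq1$. We write
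\[
D^\pi=\mu+\sum_j(k_j-\ell_j),\qquad D^\pi_{-i}=\mu+\sum_{j\neq i}(k_j-\ell_j),\qquad \theta_{-i}=\sum_{j\neq i}\theta_j .
\]
Under $\pi$, the surplus is the weak solution of
\begin{equation}\label{eq:sde}
\diff X_t=D^\pi(X_t)\,\diff t+\sigma(X_t)\,\diff W_t+\diff\Lambda_t,\qquad X_t\geq0,
\end{equation}
where $W$ is a Brownian motion and the \emph{shortfall} $\Lambda$ is continuous, nondecreasing and increases only when $X=0$.

If $\sum_j\theta_j=1$, the shortfall is covered and the ruin time is $\tau=\infty$. We then call $\pi$ a \emph{rescue profile}. If $\sum_j\theta_j<1$, the ruin time is $\tau=\inf\{t\geq0:X_t=0\}$, and we call $\pi$ a \emph{bankruptcy profile}. In both cases the value function of shareholder $i$ is
\[
V_i(x)=\E_x\left[\int_0^\tau e^{-qt}(\ell_i-\beta_ik_i)(X_t)\,\diff t-\beta_i\theta_i\int_0^\tau e^{-qt}\,\diff\Lambda_t\right],\qquad x\geq0 .
\]

Deviations are not restricted to Markov strategies. A \emph{response} of shareholder $i$ to $\pi$, from the initial surplus $x$, consists of a filtered probability space with a Brownian motion $W$, a stopping time $\tau$, and progressively measurable processes $(X,\ell,K,\Lambda)$ such that, up to time $\tau$,
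\[
\diff X_t=\bigl(D^\pi_{-i}(X_t)-\ell_t\bigr)\diff t+\sigma(X_t)\,\diff W_t+\diff K_t+\diff\Lambda_t,\qquad X_{0-}=x,\qquad X_t\geq0 .
\]
We require that:
\begin{enumerate}
\item $0\leq\ell_t\leq F_i(X_t)$;
\item $K$ is nondecreasing and c\`adl\`ag with $K_{0-}=0$, $\Lambda$ is as above, and $\E\int_{[0,\tau]}e^{-qt}(\diff K_t+\diff\Lambda_t)<\infty$;
\item $X_\tau=0$ on $\{\tau<\infty\}$, and $\tau=\infty$ if $\theta_{-i}=1$.
\end{enumerate}
Thus she may inject any amount at any time. At zero, she either pays the part of the shortfall that the others have not pledged or lets the firm fail. Her payoff is
\[
J_i=\E\left[\int_0^\tau e^{-qt}\ell_t\,\diff t-\beta_i\int_{[0,\tau]}e^{-qt}\bigl(\diff K_t+(1-\theta_{-i})\,\diff\Lambda_t\bigr)\right].
\]

\begin{definition}\label{def:eq}
A profile is a \emph{Markov equilibrium} if $J_i\leq V_i(x)$ for every $i$, every $x\geq0$ and every response of shareholder $i$ from $x$. It is a \emph{rescue equilibrium} or a \emph{bankruptcy equilibrium} according to the type of the profile.

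The \emph{game without injections} is defined in the same way, with $k_i=\theta_i=0$, with $K=\Lambda=0$, and with $\tau$ the hitting time of zero.
\end{definition}

\begin{remark}
For $N=1$, the responses include all the admissible strategies of \cite{GMRR26}, and an equilibrium is an optimal strategy. For $N\geq2$, our uniqueness and nonexistence statements concern the profiles defined above. We make no claim about equilibria in which the strategies themselves are randomized, depend on the history, or inject singularly at positive levels.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:analytic} derives the HJB system and the threshold structure of its solutions. Section~\ref{sec:refraction} reduces the equilibria to a finite-dimensional set and gives the exact criterion for rescue. Section~\ref{sec:main} contains the uniqueness theorem, the main result and the counterexample. Two standard arguments are written out in the appendices.

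\section{Analytical properties of the equilibrium value functions}\label{sec:analytic}

Set $a=\sigma^2/2$. Let $\cW$ be the space of functions on $[0,\infty)$ that have at most linear growth and a locally Lipschitz derivative. Let $\cD$ be the set of locally bounded Borel functions $D$ such that $D-\mu$ is bounded above. For a locally bounded drift $D$, put
\[
\cL_Du=au''+Du'-qu,\qquad S_D(x)=\exp\int_0^x\frac{D(z)}{a(z)}\,\diff z ,
\]
so that
\begin{equation}\label{eq:div}
(S_Du')'=\frac{S_D}{a}\,(\cL_Du+qu).
\end{equation}
Relations involving second derivatives or feedback rates are understood almost everywhere.

\subsection{Comparison results}

The first lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
Let $D\in\cD$, $c\geq0$ and $Z\in\cW$.
\begin{enumerate}
\item If $\cL_DZ\geq0$ on $(c,\infty)$ and $Z(c)\leq0$, then $Z\leq0$ on $[c,\infty)$.
\item For $v\in\R$ and a Borel function $f$ of at most linear growth, there is a unique $u\in\cW$ with $\cL_Du=-f$ and $u(0)=v$. The solution $\varphi_D$ for $f=0$ and $v=1$ satisfies $\varphi_D>0$ and $\varphi_D'<0$. If $\cL_DZ=0$ on $(c,\infty)$, then $Z$ is a multiple of $\varphi_D$ on $[c,\infty)$.
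\item If $\cL_DZ\geq0$ on $(c,\infty)$ and $Z(c)\geq0$, then $Z'(c)\leq0$. The inequality is strict unless $\cL_DZ=0$ on $(c,\infty)$.
\end{enumerate}
\end{lemma}

The next lemma is local.

\begin{lemma}\label{lem:prop}
Let $D$ be bounded on $[c,e]$, and let $Z\in\cW$ satisfy $\cL_DZ\geq0$ on $(c,e)$.
\begin{enumerate}
\item If $Z(e)\geq0\geq Z'(e)$, then $Z'\leq0$ on $[c,e]$. If moreover $\cL_DZ>0$ on $(c,e)$, then $Z'<0$ on $[c,e)$.
\item If $Z(c)\geq0$ and $Z'(c)>0$, then $Z'>0$ on $[c,e]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), identity \eqref{eq:div} gives
\[
S_D(x)Z'(x)\leq-\int_x^e\frac{S_D}{a}(\cL_DZ+qZ),\qquad\text{and}\qquad -Z(x)\leq\int_x^e(Z')^+ .
\]
Hence $(Z')^+(x)\leq C\int_x^e(Z')^+$ for a constant $C$, and Gronwall's lemma yields $Z'\leq0$. Then $Z\geq0$, and the first inequality gives the strict statement. In case (2), $S_DZ'$ is nondecreasing as long as $Z\geq0$, so $Z'$ has no first zero.
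\end{proof}

\begin{lemma}\label{lem:mono}
Let $D\in\cD$, let $u\in\cW$, and let $f$ be nondecreasing. Suppose that $u'(c)\geq0$ and that $\cL_Du=-f$ on $\{x>c:u'(x)<0\}$. Then $u'\geq0$ on $[c,\infty)$.
\end{lemma}

\begin{proof}
Otherwise, let $(c_1,c_2)$ be a component of $\{x>c:u'(x)<0\}$, so that $u'(c_1)=0$. On this interval, $(S_Du')'$ has the sign of $qu-f$, which is strictly decreasing. If $qu-f$ were nonnegative at some point of the interval, then $S_Du'$ would increase from $c_1$ to that point, which is impossible. So $qu<f$ there. It follows that $S_Du'$ is decreasing and that $c_2=\infty$.

We also have $f\geq f(c_1+)\geq qu(c_1)$ on $(c_1,\infty)$. Thus $Z=u(c_1)-u$ satisfies $\cL_DZ\geq0$ on $(c_1,\infty)$. Lemma~\ref{lem:linear}(1) gives $u\geq u(c_1)$ there, contradicting $u'<0$.
\end{proof}

The last lemma will show that a shareholder who starts withdrawing at some level strictly prefers to wait at every lower level.

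\begin{lemma}\label{lem:tangent}
Let $c>0$, and let $G\colon[0,c]\to\R$ be such that $G(x)-(q-\delta)x$ is nonincreasing. Suppose that $V\in\cW$ satisfies
\[
\cL_GV\leq0\ \text{ on }(0,c),\qquad V'(c)=1,\qquad qV(c)\leq G(c).
\]
Then $V'>1$ on $[0,c)$. If also $V(0)\geq0$, then $V''<0$ on $(0,c)$ and $qc\leq G(c)$.
\end{lemma}

\begin{proof}
The tangent $T(x)=V(c)+x-c$ satisfies $\cL_GT=G-qT\geq\delta(c-x)>0$ on $(0,c)$. Lemma~\ref{lem:prop}(1), applied to $T-V$, gives $V'>1$ and $V\leq T$ on $[0,c)$. If $V(0)\geq0$, then $0\leq qV\leq qT<G$ there, so $aV''\leq qV-GV'<0$. Finally, $qc\leq qV(c)\leq G(c)$.
\end{proof}

\subsection{The HJB system}

The following characterization is proved in Appendix~\ref{app:hjb}.

\begin{proposition}\label{prop:hjb}
For every profile $\pi$, the function $V_i$ is the unique solution in $\cW$ of
\begin{equation}\label{eq:payoff}
\cL_{D^\pi}V_i=-\ell_i+\beta_ik_i
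\end{equation}
with $V_i(0)=0$ for a bankruptcy profile and $V_i'(0)=\beta_i\theta_i$ for a rescue profile. The profile is a Markov equilibrium if and only if, for every $i$,
\begin{gather}
V_i\geq0,\qquad \ell_i(1-V_i')=F_i(1-V_i')^+,\label{eq:opt-div}\\
V_i'\leq\beta_i,\qquad k_i(\beta_i-V_i')=0,\qquad V_i'(0)\leq\beta_i(1-\theta_{-i}).\label{eq:opt-inj}
\end{gather}
In the game without injections, the same holds with \eqref{eq:opt-inj} omitted.
\end{proposition}

In particular, the value functions of an equilibrium solve
\begin{equation}\label{eq:hjb}
\cL_{D^\pi_{-i}}V_i+F_i(1-V_i')^+=0,\qquad i=1,\dots,N .
\end{equation}

\subsection{Thresholds and the location of injections}

\begin{theorem}\label{thm:structure}
In every Markov equilibrium of either game, and for every $i$, we have $V_i'\geq0$, and there is $b_i\in[0,\infty)$ such that
\[
V_i'>1\ \text{ on }[0,b_i),\qquad V_i'<1\ \text{ on }(b_i,\infty).
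\]
Moreover, $\ell_i=F_i\ind_{[b_i,\infty)}$ and $k_i=0$.
\end{theorem}

\begin{proof}
\underline{Step 1}: monotonicity. The boundary condition and $V_i\geq0$ give $V_i'(0)\geq0$. On $\{V_i'<0\}$ we have $\ell_i=F_i$ and $k_i=0$, so $\cL_{D^\pi}V_i=-F_i$ there. By Lemma~\ref{lem:mono}, $V_i'\geq0$.

\underline{Step 2}: there are arbitrarily large points at which $V_i'<1$ for all $i$. Let $U(x)=\sum_iV_i(x)-x$. Summing \eqref{eq:payoff} gives
\[
\cL_{D^\pi}U=qx-\mu+\sum_i(\beta_i-1)k_i\geq\delta x-\mu(0).
\]
Suppose that $U'\geq0$ on some half-line $[c,\infty)$. For $e\geq c$ large enough, the function $Z=U-U(e)$ satisfies
\[
\cL_{D^\pi}Z\geq\delta x-\mu(0)+qU(c)>0\quad\text{on }(e,\infty).
\]
Lemma~\ref{lem:linear}(3) then gives $U'(e)<0$, a contradiction. Hence $\sum_iV_i'<1$ at arbitrarily large points, and the claim follows from Step 1.

\underline{Step 3}: descending induction. Fix a point $\bar x$ as in Step 2, and set
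\[
b_i=\sup\{x\in[0,\bar x]:V_i'(x)\geq1\},\qquad \sup\emptyset=0 .
\]
On $(b_i,\bar x]$ we have $V_i'<1$, $\ell_i=F_i$ and $k_i=0$. We claim that $V_i'$ is strictly decreasing on $[0,b_i]$. By \eqref{eq:opt-div}, this implies $\ell_i=0$ on $(0,b_i)$. When injections are allowed, it also implies $V_i'<\beta_i$ and $k_i=0$ there, by \eqref{eq:opt-inj}.

Let $b_i>0$, so that $V_i'(b_i)=1$. Assume that the claim holds for all $j$ with $b_j>b_i$, and put
\[
G=\mu-\sum_{j\neq i,\ b_j\leq b_i}F_j .
\]
Then $D^\pi_{-i}=G$ on a right neighbourhood of $b_i$. By \eqref{eq:hjb}, $aV_i''$ has the right limit $qV_i(b_i)-G(b_i)$ at $b_i$. This limit is nonpositive, because $V_i'<1$ to the right of $b_i$.

On $(0,b_i)$, the shareholders with $b_j>b_i$ withdraw nothing, so $D^\pi_{-i}\geq G$ whatever the remaining ones do. Since $V_i'\geq0$, equation \eqref{eq:hjb} gives $\cL_GV_i\leq0$ on $(0,b_i)$. Lemma~\ref{lem:tangent} proves the claim for $i$.

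The conclusions therefore hold on $[0,\bar x]$. The sign pattern of $V_i'-1$ shows that $b_i$ does not change when $\bar x$ is increased, so they hold on $[0,\infty)$.
\end{proof}

\section{Refraction-reflection equilibria}\label{sec:refraction}

By Theorem~\ref{thm:structure}, it is enough to consider profiles in which each shareholder refracts the surplus at a threshold. We now determine which of them are equilibria.

\subsection{Refraction profiles}

For $b\in[0,\infty)^N$, let
\[
D_b=\mu-\sum_jF_j\ind_{[b_j,\infty)},\qquad \cL_b=\cL_{D_b},\qquad\varphi_b=\varphi_{D_b}.
\]
The solutions in $\cW$ of
\begin{equation}\label{eq:refr}
\cL_bV=-F_i\ind_{[b_i,\infty)}
\end{equation}
are the functions $P_i^b+v\varphi_b$ with $v\in\R$, where $P_i^b$ is the solution that vanishes at zero. Lemma~\ref{lem:linear}(3), applied to $-P_i^b$, gives $(P_i^b)'(0)>0$.

For every $R$, the functions $P_i^b$ and $\varphi_b$ depend continuously on $b\in[0,R]^N$ in the norm of $\mathcal C^1[0,R]$. Indeed, the equations on $(R,\infty)$ do not depend on $b$. We may fix solutions there, continue them to the left, and then normalize at zero. The coefficients of these linear equations depend continuously on $b$ in $L^1(0,R)$.

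\begin{lemma}\label{lem:sign}
Let $V\in\cW$ solve \eqref{eq:refr}, with $0\leq V'(b_i)\leq1$, and with $V'(b_i)=1$ if $b_i>0$. Then $V'>1$ on $[0,b_i)$ and $0\leq V'<1$ on $(b_i,\infty)$. If moreover $b_i>0$ and $V(0)\geq0$, then $V''<0$ on $(0,b_i)$ and $b_i\leq\mu(0)/\delta$.
\end{lemma}

\begin{proof}
Let $G=\mu-\sum_{j\neq i}F_j\ind_{[b_j,\infty)}$. This function is right-continuous, and $G(x)-(q-\delta)x$ is nonincreasing. On $(b_i,\infty)$ we have $\cL_bV=-F_i$ and $\cL_b(x-V)=-(qx-G)$. Two applications of Lemma~\ref{lem:mono} give $0\leq V'\leq1$ on $[b_i,\infty)$. Consequently,
\[
\cL_GV=-F_i\ind_{[b_i,\infty)}(1-V')\leq0\quad\text{on }(0,\infty).
\]
Suppose that $V'(c)=1$ for some $c\geq b_i$ with $c>0$. The right limit of $aV''$ at $c$ is $qV(c)-G(c)$, and it must be nonpositive. By Lemma~\ref{lem:tangent}, $V'>1$ on $[0,c)$, which forces $c=b_i$. This proves the first statement. The second follows from the same lemma with $c=b_i$, since $G(c)\leq\mu(0)+(q-\delta)c$.
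\end{proof}

\begin{definition}\label{def:E}
Let $\cE$ be the set of pairs $(b,v)\in[0,\infty)^N\times[0,\infty)^N$ such that, for every $i$, the function $V_i=P_i^b+v_i\varphi_b$ satisfies
\[
0\leq V_i'(b_i)\leq1\qquad\text{and}\qquad b_i\bigl(1-V_i'(b_i)\bigr)=0 .
\]
For $(b,v)\in\cE$, write $p_i(b,v)=V_i'(0)$.
\end{definition}

The set $\cE$ does not depend on the costs. It is closed, and the functions $p_i$ are continuous and nonnegative. The thresholds are bounded by Lemma~\ref{lem:sign}, and then $p_i\geq0$ bounds $v_i$. So $\cE$ is compact. It is nonempty, since it contains the point with $b=0$ and $p_1=\dots=p_N=0$. By Lemma~\ref{lem:sign}, each point of $\cE$ gives a solution of \eqref{eq:hjb} with $\ell_j=F_j\ind_{[b_j,\infty)}$ and $k_j=0$.

\begin{proposition}\label{prop:param}
The Markov equilibria are exactly the profiles with $\ell_i=F_i\ind_{[b_i,\infty)}$ and $k_i=0$ for which one of the following holds:
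\begin{enumerate}
\item $\sum_i\theta_i<1$, $(b,0)\in\cE$, and $p_i(b,0)\leq\beta_i(1-\theta_{-i})$ for all $i$;
\item $\sum_i\theta_i=1$, and there is $v$ such that $(b,v)\in\cE$ and $\theta_i=p_i(b,v)/\beta_i$ for all $i$.
\end{enumerate}
The Markov equilibria of the game without injections are exactly the refraction profiles with $(b,0)\in\cE$.
\end{proposition}

\begin{proof}
Necessity follows from Proposition~\ref{prop:hjb} and Theorem~\ref{thm:structure}, with $v_i=V_i(0)$. Conversely, the functions in Definition~\ref{def:E} solve \eqref{eq:payoff} with the right boundary condition, so they are the value functions of the profile. Lemma~\ref{lem:sign} gives \eqref{eq:opt-div} and $V_i'\leq\max\{1,p_i\}$. In cases (1) and (2) we have $p_i\leq\beta_i(1-\theta_{-i})$, so \eqref{eq:opt-inj} holds as well.
\end{proof}

\subsection{Existence of a rescue equilibrium}

A rescue equilibrium is thus a point of $\cE$ at which $\sum_ip_i/\beta_i$ equals one. We show that it is enough for this sum to be at least one.

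\begin{theorem}\label{thm:rescue}
A rescue equilibrium exists if and only if
\begin{equation}\label{eq:exact}
\max_{(b,v)\in\cE}\ \sum_{i=1}^N\frac{p_i(b,v)}{\beta_i}\geq1 .
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:param}. For sufficiency, we join any $(b,v)\in\cE$ by a path in $\cE$ to the point where all $p_i$ vanish. The intermediate value theorem then gives the result. The path alternates two operations.

\underline{First operation}. For each $j$ with $b_j=0$, increase $v_j$ until $p_j=0$. Since $\varphi_b'(0)<0$ and the other value functions do not change, this is a path in $\cE$.

\underline{Second operation}. Let $c=b_i$ be the smallest positive threshold. For $s\in[0,c]$, let $b^s$ be $b$ with $b_i$ replaced by $s$. Let $V_j^s\in\cW$ solve equation \eqref{eq:refr} for shareholder $j$ and thresholds $b^s$, with
\[
(V_j^s)'(b_j^s)=1\ \text{ if }b_j>0,\qquad (V_j^s)'(0)=0\ \text{ if }b_j=0 .
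\]
The numbers $V_j^s(0)$ are continuous in $s$, and $V_j^c=V_j$. To see that the path stays in $\cE$, we check that $V_j^s(0)\geq0$ for $s<c$. Write $Z=V_j^s-V_j$.

If $b_j=0$, then $V_j^s(0)=-(P_j^{b^s})'(0)/\varphi_{b^s}'(0)>0$.

If $j\neq i$ and $b_j\geq c$, then $Z$ is a multiple of $\varphi_b$ on $[c,\infty)$ with $Z'(b_j)=0$, so it vanishes there. On $(0,c)$ we have $\cL_{b^s}Z=(D_b-D_{b^s})V_j'\geq0$. Lemma~\ref{lem:prop}(1) gives $Z(0)\geq0$.

If $j=i$, then Lemma~\ref{lem:sign} gives $Z'<0$ on $[s,c]$. Since $Z$ is a multiple of $\varphi_b$ on $[c,\infty)$, it follows that $Z(s)>Z(c)>0$. On $(0,s)$ we have $\cL_bZ=0$, and Lemma~\ref{lem:prop}(1) gives $Z(0)>0$.

When $s$ reaches zero, there is one positive threshold fewer. After finitely many operations, $b=0$ and all $p_i$ vanish.
\end{proof}

\section{Equilibrium capital injections and dividend payments}\label{sec:main}

\subsection{The game without injections}

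For constant bounds, the existence part of the next theorem is due to Ekstr\"om and Lindensj\"o \cite{EL23}.

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass:main}, for every $N\geq1$, the game without injections has exactly one Markov equilibrium. Equivalently, there is exactly one vector $b^d$ with $(b^d,0)\in\cE$.
\end{theorem}

\begin{proof}
The two statements are equivalent by Proposition~\ref{prop:param}.

\underline{Existence}. Let $R=1+\mu(0)^+/\delta$ and $g_i(b)=(P_i^b)'(b_i)-1$. By Brouwer's theorem, some $b\in[0,R]^N$ equals the projection of $b+g(b)$ onto $[0,R]^N$. Suppose that $b_i=R$. Then $g_i(b)\geq0$, so for some $v\geq0$ the function $P_i^b+v\varphi_b$ has slope one at $b_i$. This contradicts the bound in Lemma~\ref{lem:sign}. Hence $g_i(b)\leq0$ for all $i$, with equality when $b_i>0$. Since $(P_i^b)'(0)>0$, we have $(b,0)\in\cE$.

\underline{A common ratio}. Let $(b,0)\in\cE$ and $B=\max_ib_i$. Let $\psi$ solve $\cL_b\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$. By \eqref{eq:div}, $\psi'>0$. The ratio $r=\psi/\psi'$ is nonnegative and solves
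\begin{equation}\label{eq:riccati}
r'=1+\frac{r(D_b-qr)}{a},\qquad r(0)=0 .
\end{equation}
Each $V_i$ is a positive multiple of $\psi$ on $[0,b_i]$. Therefore
\begin{equation}\label{eq:ratio1}
V_i(b_i)=r(b_i),
\end{equation}
also when $b_i=0$. Applying Lemma~\ref{lem:sign} to a shareholder with the highest threshold shows that $\psi$ is concave on all of $[0,B]$. Hence
\begin{equation}\label{eq:ratio2}
r'=1-\frac{\psi\psi''}{(\psi')^2}\geq1\quad\text{on }(0,B).
\end{equation}
Since $V_i'\leq1$ beyond $b_i$, we obtain, for every $i$,
\begin{equation}\label{eq:ratio3}
V_i\leq r\quad\text{on }[b_i,B].
\end{equation}

\underline{Uniqueness}. Suppose that also $(\tilde b,0)\in\cE$ with $\tilde b\neq b$, and mark the corresponding objects with a tilde. Let
\[
x_*=\max\{\max(b_i,\tilde b_i):b_i\neq\tilde b_i\}.
\]
After exchanging the two equilibria if necessary, $x_*=b_n>\tilde b_n$ for some $n$. Define
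\[
x_1=\min(x_*,\tilde B),\qquad x_0=\max\{\tilde b_i:\tilde b_i>b_i\},\qquad\max\emptyset=0 .
\]
Then $x_0\leq x_1\leq x_*\leq B$. Moreover, $D_b=D_{\tilde b}$ on $[x_*,\infty)$ and $D_b\geq D_{\tilde b}$ on $[x_0,\infty)$.

We first compare the ratios at $x_1$. On $[x_*,\infty)$, the function $\tilde V_n-V_n$ is a multiple of $\varphi_b$. Its slope at $x_*$ is $\tilde V_n'(x_*)-1<0$, so $\tilde V_n(x_*)>V_n(x_*)=r(x_*)$. Since $\tilde b_n\leq x_1\leq\tilde B$, we may use \eqref{eq:ratio3} for $\tilde b$, the bound $\tilde V_n'\leq1$ on $[x_1,x_*]$, and \eqref{eq:ratio2} for $b$. This gives
\begin{equation}\label{eq:x1}
\tilde r(x_1)\geq\tilde V_n(x_1)\geq\tilde V_n(x_*)-(x_*-x_1)>r(x_*)-(x_*-x_1)\geq r(x_1).
\end{equation}

Next we show that $r(x_0)\geq\tilde r(x_0)$. This is clear if $x_0=0$. Otherwise, $x_0=\tilde b_i>b_i$ for some $i$. The function $Z=\tilde V_i-V_i$ satisfies
\[
\cL_bZ=(D_b-D_{\tilde b})\tilde V_i'\geq0\ \text{ on }(x_0,\infty),\qquad Z'(x_0)=1-V_i'(x_0)>0 .
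\]
By Lemma~\ref{lem:linear}(3), $Z(x_0)<0$. Since $b_i<x_0\leq B$, relations \eqref{eq:ratio1} and \eqref{eq:ratio3} yield
\[
\tilde r(x_0)=\tilde V_i(x_0)<V_i(x_0)\leq r(x_0).
\]

Finally, \eqref{eq:riccati} gives
\[
(r-\tilde r)'=\frac{D_b-q(r+\tilde r)}{a}\,(r-\tilde r)+\frac{\tilde r\,(D_b-D_{\tilde b})}{a}.
\]
The last term is nonnegative on $[x_0,x_1]$, so $r(x_0)\geq\tilde r(x_0)$ implies $r(x_1)\geq\tilde r(x_1)$. This contradicts \eqref{eq:x1}.
\end{proof}

We denote the value functions of this equilibrium by $V_i^d=P_i^{b^d}$, and we set
\[
p_i^d=(V_i^d)'(0)>0 .
\]

\subsection{Solution of the general game}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, the following hold for Markov equilibria.
\begin{enumerate}
\item A bankruptcy equilibrium exists if and only if
\begin{equation}\label{eq:max}
\max_i\frac{p_i^d}{\beta_i}\leq1 .
\end{equation}
It is then unique, apart from pledges that are never called: shareholder $i$ refracts at $b_i^d$, and nobody injects.
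\item A rescue equilibrium exists if and only if \eqref{eq:exact} holds. In particular, one exists if
\begin{equation}\label{eq:sum}
\sum_i\frac{p_i^d}{\beta_i}\geq1 .
\end{equation}
\item If $N\leq2$, or if $F_1=\dots=F_N$, then a rescue equilibrium exists if and only if \eqref{eq:sum} holds.
\end{enumerate}
At least one of \eqref{eq:max} and \eqref{eq:sum} holds, so a Markov equilibrium always exists.
\end{theorem}

For $N=1$, the two tests reduce to the comparison of $p_1^d$ with $\beta_1$. This recovers the dichotomy of \cite{GMRR26} without concavity of $\mu$ or $F$ and without a sign condition on $\mu(0)$.

For a common cost $\beta_1=\dots=\beta_N=\beta$, Theorem~\ref{thm:main} produces two critical values,
\[
\beta_-=\max_ip_i^d,\qquad \beta_+=\max_{\cE}\sum_ip_i .
\]
Let $\beta_0$ be the critical cost of a sole owner with the bound $F=\sum_iF_i$, that is, the value of $p_1^d$ in that one-player problem.

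\begin{corollary}\label{cor:common}
Let $N\geq2$ and let the cost $\beta>1$ be common. Every Markov equilibrium is a rescue equilibrium if $\beta<\beta_-$, both types exist if $\beta_-\leq\beta\leq\beta_+$, and only the bankruptcy equilibrium exists if $\beta>\beta_+$. We always have $\beta_+\leq\beta_0$. If $\beta_0>1$, then
\[
\max\{1,\beta_-\}<\beta_+<\beta_0 .
\]
\end{corollary}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:common}}

We will subtract HJB equations using the following fact. For $u,w\in\cW$ and a continuous $F\geq0$,
\begin{equation}\label{eq:lin}
F(1-u')^+-F(1-w')^+=-\gamma\,(u-w)'\quad\text{for some Borel function }\gamma\text{ with }0\leq\gamma\leq F .
\end{equation}
Subtracting $\gamma$ from a drift in $\cD$ gives a drift in $\cD$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) follows from Proposition~\ref{prop:param} and Theorem~\ref{thm:unique}, taking all pledges equal to zero for sufficiency. Part (2) is Theorem~\ref{thm:rescue}, together with $(b^d,0)\in\cE$. For part (3), we fix $(b,v)\in\cE$ and prove that $p_i(b,v)\leq p_i^d$ for every $i$.

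\underline{First case}: identical bounds, which includes $N=1$. By uniqueness and symmetry, all $b_i^d$ equal one number $b_*$, and all $V_i^d$ equal one function $V^d$. Let $n$ be any shareholder with $b_n=B=\max_ib_i$. Put $Z=V_n-V^d$, so that $Z(0)\geq0$, and suppose that $Z'(0)>0$.

On $(0,\min(B,b_*))$ we have $\cL_\mu Z=(\mu-D_b)V_n'\geq0$. Lemma~\ref{lem:prop}(2) gives $Z'>0$ on $[0,\min(B,b_*)]$. If $B<b_*$, this contradicts $V_n'(B)\leq1<(V^d)'(B)$. So $B\geq b_*$. On $(b_*,B]$ we have $(V^d)'<1\leq V_n'$, and therefore $Z(B)\geq0$ and $Z'(B)>0$. But $\cL_bZ=0$ on $(B,\infty)$, which contradicts Lemma~\ref{lem:linear}(3). Hence $p_n\leq p_n^d$.

Now let $b_i<B$, and put $Z=V_i-V_n$. Then $Z'<0$ on $[b_i,B]$, and $\cL_bZ=0$ outside this interval. It follows that $Z(b_i)>Z(B)>0$. Lemma~\ref{lem:prop}(1) gives $Z'(0)\leq0$, so $p_i\leq p_n\leq p_n^d=p_i^d$.

\underline{Second case}: $N=2$. Let $Z_i=V_i-V_i^d$, so that $Z_i(0)\geq0$. For $\{i,j\}=\{1,2\}$, equations \eqref{eq:hjb} and \eqref{eq:lin} provide $D_i\in\cD$ such that
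\begin{equation}\label{eq:two}
\cL_{D_i}Z_i=F_j\bigl(\ind_{[b_j,\infty)}-\ind_{[b_j^d,\infty)}\bigr)V_i' .
\end{equation}
By symmetry, it suffices to exclude $Z_1'(0)>0$. Suppose that this inequality holds. If $b_2\leq b_2^d$, then $\cL_{D_1}Z_1\geq0$, which contradicts Lemma~\ref{lem:linear}(3). So $b_2>b_2^d$. Lemmas~\ref{lem:prop}(2) and~\ref{lem:sign} then give
\[
Z_1'>0\ \text{ on }[0,b_2^d],\qquad Z_2'>0\ \text{ on }(b_2^d,b_2].
\]

Suppose first that $b_1<b_1^d$. Then $Z_1'(b_1)<0$, so $b_1>b_2^d$. At $c=\min(b_1,b_2)$ we thus have $Z_2'(c)>0$. Since $\cL_{D_2}Z_2\geq0$, Lemma~\ref{lem:linear}(3) gives $Z_2(c)<0$. On $(0,c)$ we have $\cL_{D_2}Z_2=0$. Lemma~\ref{lem:prop}(1), applied to $-Z_2$, gives $Z_2(0)<0$, a contradiction.

Suppose next that $b_1\geq b_1^d$. Both right-hand sides in \eqref{eq:two} are then nonpositive, so $Z_1,Z_2\geq0$ by Lemma~\ref{lem:linear}(1). Among the shareholders with $b_i>b_i^d$, let $n$ have the highest threshold $b_n$. Then $\cL_{D_n}Z_n=0$ on $(b_n,\infty)$ and $Z_n'(b_n)>0$. This again contradicts Lemma~\ref{lem:linear}(3).
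\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:common}]
The three regimes follow from Theorem~\ref{thm:main}, and $\beta_-<\sum_ip_i^d\leq\beta_+$.

Let $V_0$ be the value function of the sole owner without injections. For $(b,v)\in\cE$, put $U=\sum_iV_i$ and $L=\sum_iF_i\ind_{[b_i,\infty)}$. Then $\cL_\mu U+L(1-U')=0$. By \eqref{eq:lin}, there is $D\in\cD$ such that
\[
\cL_D(U-V_0)=g,\qquad g=F(1-U')^+-L(1-U')\geq0 .
\]
Lemma~\ref{lem:linear}(3) gives $U'(0)\leq\beta_0$, strictly unless $g=0$. In particular, $\beta_+\leq\beta_0$.

Assume now that $\beta_0>1$. If $g=0$, then $U'\leq1$ on $[\min_ib_i,\infty)$. This excludes unequal thresholds, since $U'>1$ below the highest one. It also excludes a common positive threshold, at which $U'=N$. So $g=0$ implies $b=0$ and $U'(0)\leq1$. In all cases $U'(0)<\beta_0$, and compactness of $\cE$ gives $\beta_+<\beta_0$.

Finally, suppose that $\sum_ip_i^d\leq1$. Then $b^d=0$, and $\sum_iV_i^d$ satisfies Definition~\ref{def:E} for the sole owner, with threshold zero and value zero at the origin. By Theorem~\ref{thm:unique} it equals $V_0$, contradicting $\beta_0>1$. Hence $\beta_+>1$.
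\end{proof}

\begin{remark}
In a rescue equilibrium, $b_i>0$ if and only if $\beta_i\theta_i>1$. A shareholder who pays little therefore withdraws at all levels, and this can make cost sharing unavoidable.

To see this, take $N\geq2$ shareholders with the same bound $F_1$ and the same cost $\beta$, and assume that $p_1^d>1$. A sole rescuer faces the drift $\mu-(N-1)F_1$. She therefore needs $\beta\leq\hat V'(0)$, where $\hat V$ is the one-player value without injections for that drift. By \eqref{eq:lin}, $\cL_D(\hat V-V_1^d)=(N-1)F_1\ind_{[0,b_1^d)}\hat V'$ for some $D\in\cD$. Lemma~\ref{lem:linear}(3) gives $\hat V'(0)<p_1^d$. For $\max\{1,\hat V'(0)\}<\beta<p_1^d$, every Markov equilibrium is thus a rescue financed by at least two shareholders.
\end{remark}

\subsection{The sum condition is not necessary in general}

In the following example, one large shareholder lowers her threshold and another raises hers by more. The small shareholders gain from the change and are willing to pay more for a rescue.

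\begin{proposition}\label{prop:example}
There is a model with $N=3$ and constant $\mu,\sigma,F_i$ in which \eqref{eq:sum} fails and a rescue equilibrium exists. For every sufficiently large $N$, there is such a model with a common cost.
\end{proposition}

\begin{proof}
Take $a=q=1$, $F_1=F_2=3$, $F_j=M/(N-2)$ for $j\geq3$, and $\mu=6+M$, where $M>0$. We consider points with $b_j=v_j=0$ for $j\geq3$. Then
\[
D_b=6-3\cdot\ind_{[b_1,\infty)}-3\cdot\ind_{[b_2,\infty)},
\]
so the equations for $V_1$, $V_2$ and $\varphi_b$ do not involve $M$ or $N$. The function $y=-\varphi_b/\varphi_b'$ solves
\[
y'=-1+y^2+D_by,\qquad y=1\ \text{ above }\max(b_1,b_2).
\]
For $j\geq3$ we have $V_j=F_j(1-\varphi_b)$, so $p_j=F_j/y(0)$.

Let $b_*$ and $p_*$ be the common threshold and marginal value at zero in the two-player game without injections, with drift $6$ and bounds $3$. We have $b_*>0$, because the threshold zero would give the value function $3(1-e^{-x})$, whose slope at zero exceeds one. Above $b_*$, the value function is $3-e^{-(x-b_*)}$. By \eqref{eq:ratio1}, the solution of $r'=1+r(6-r)$ with $r(0)=0$ satisfies $r(b_*)=2$.

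For small $t\geq0$, take $b_1=b_*-2t$ and $b_2=b_*+3t$. Determine $V_1$ and $V_2$ by $V_i'(b_i)=1$, and write $y_t$ for the corresponding $y$. Expanding the differential equations backward gives
\[
y_t(b_1)=1-15t+O(t^2),\qquad y_0(b_1)=1-12t+O(t^2),\qquad r(b_1)=2-18t+O(t^2).
\]
On $[b_1,\infty)$, the function $3-V_1$ is a multiple of $\varphi_b$. On $(b_1,b_2)$, the ratio $\rho=V_2/V_2'$ solves $\rho'=1+\rho(3-\rho)$ with $\rho(b_2)=2$. Hence
\[
\frac{V_1}{V_1'}(b_1)=3-y_t(b_1)=2+15t+O(t^2),\qquad \frac{V_2}{V_2'}(b_1)=2-15t+O(t^2).
\]
For small $t>0$, both ratios exceed $r(b_1)$. On $[0,b_1]$ they solve the same equation as $r$, and $V_i'\geq1$ there by Lemma~\ref{lem:sign}. So $V_1(0)>0$ and $V_2(0)>0$. If $M/(N-2)<y_0(0)$, we thus have a point of $\cE$ for every small $t\geq0$, and this point is $(b^d,0)$ at $t=0$.

On $[0,b_1]$ we have $(y_t-y_0)'=(y_t+y_0+6)(y_t-y_0)$. Also, the values and slopes of $V_1$ and $V_2$ at $b_1$ differ by $O(t)$ from those of $V_1^d$. There are therefore constants $c,C>0$, independent of $M$ and $N$, such that for small $t$,
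\[
\sum_{j\geq3}p_j\geq\frac{M}{y_0(0)}+cMt,\qquad p_1+p_2\geq2p_*-Ct .
\]

For a common cost, choose $M>C/c$ and any $N$ with $M/(N-2)<y_0(0)$. Then $\beta_+>\sum_ip_i^d>1$, and any $\beta$ strictly between $\sum_ip_i^d$ and $\beta_+$ works.

For $N=3$, choose $\varepsilon\in(0,1)$ with $4\varepsilon p_*<1$ and $2\varepsilon C<c\,y_0(0)$. Let $\lambda=\sqrt{1-2\varepsilon p_*}$, and take
\[
M=\lambda y_0(0),\qquad\beta_1=\beta_2=1/\varepsilon,\qquad\beta_3=1/\lambda .
\]
Then $\sum_ip_i^d/\beta_i=1$, while $\sum_ip_i/\beta_i\geq1+(\lambda^2c\,y_0(0)-\varepsilon C)t>1$ for small $t>0$. Multiplying all three costs by a factor slightly larger than one makes \eqref{eq:sum} fail and preserves \eqref{eq:exact}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

As in the comparison argument of \cite{GMRR26}, we use a supersolution of superlinear growth. Let $\chi(x)=(1+x^2)^{\alpha/2}+A$ with $\alpha>1$. There is a constant $C$ such that $a(x)\leq C(1+x^2)$ and $D(x)\leq C+(q-\delta)x$. Hence
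\[
\limsup_{x\to\infty}\frac{a\chi''+D\chi'}{\chi}\leq C\alpha(\alpha-1)+\alpha(q-\delta),
\]
which is less than $q$ when $\alpha$ is close to one. For $A$ large and some $\varepsilon\in(0,q)$, we then have
\begin{equation}\label{eq:chi}
\cL_D\chi\leq-\varepsilon\chi,\qquad\chi'(0)=0 .
\end{equation}

(1) By \eqref{eq:div}, a function $u$ with $\cL_Du\geq0$ has no positive interior maximum, because $S_Du'$ would be strictly increasing near it. For $\eta>0$, apply this to $Z-\eta\chi$, which is negative at $c$ and tends to $-\infty$. Then let $\eta\downarrow0$.

(2) Uniqueness follows from (1). Let $u_0$ and $\psi$ solve the initial value problems
\[
\cL_Du_0=-f,\quad u_0(0)=v,\quad u_0'(0)=0,\qquad\quad \cL_D\psi=0,\quad\psi(0)=0,\quad\psi'(0)=1 .
\]
By \eqref{eq:div}, $\psi$ is increasing, so we can choose $c_n$ such that $u_n=u_0+c_n\psi$ vanishes at $n$. For $H$ large, the function $h(x)=H(H+x)$ satisfies $\cL_Dh\leq-|f|$ and $h(0)\geq|v|$. The argument of (1) gives $|u_n|\leq h$ on $[0,n]$. In particular $(c_n)$ is bounded, and any limit point yields a solution $u$ with $|u|\leq h$.

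By (1), $\varphi_D\geq0$, and $\varphi_D\leq\varphi_D(c)$ on $[c,\infty)$ for every $c$. If $\varphi_D$ had a zero, it would vanish on a half-line and hence everywhere. So $\varphi_D>0$. The function $S_D\varphi_D'$ is then nonpositive and strictly increasing, hence negative. The last assertion follows from (1), applied to $\pm(Z-Z(c)\varphi_D/\varphi_D(c))$.

(3) Let $\omega=S_D(Z'\varphi_D-Z\varphi_D')$. For $e\geq c$, part (1) gives $Z\leq Z(e)\varphi_D/\varphi_D(e)$ on $[e,\infty)$, with equality at $e$. Hence $\omega(e)\leq0$. Since $\omega'=S_D\varphi_D\,\cL_DZ/a$, we obtain
\[
\omega(c)\leq-\int_c^\infty\frac{S_D\varphi_D}{a}\,\cL_DZ .
\]
The claim follows because $Z(c)\varphi_D'(c)\leq0$. \qed

\section{Proof of Proposition~\ref{prop:hjb}}\label{app:hjb}

It\^o's formula holds for functions with a locally Lipschitz derivative \cite[Theorem IV.71]{Protter05}. Since $\inf\sigma>0$, the occupation formula shows that the surplus spends no time in a Lebesgue null set. Relations that hold almost everywhere can therefore be used along its paths. Below,
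\[
\tau_n=\tau\wedge n\wedge\inf\{t\geq0:X_t\geq n\},\qquad n>x .
\]

\underline{The value functions}. Let $D=D^\pi\in\cD$. By Girsanov's theorem, \eqref{eq:sde} has a weak solution, unique in law, up to explosion. By \eqref{eq:chi}, $e^{-(q-\varepsilon)t}\chi(X_t)$ is a nonnegative local supermartingale. This excludes explosion and gives $\E_x\int_0^\infty e^{-qt}(1+X_t)\,\diff t<\infty$. For $u\in\cW$, it also gives
\[
\E_x\bigl[e^{-q\tau_n}|u(X_{\tau_n})|\ind_{\{\tau_n<\tau\}}\bigr]\leq C\chi(x)\bigl(n^{1-\alpha}+e^{-\varepsilon n}\bigr)\longrightarrow0 .
\]
By It\^o's formula,
\[
u(x)=\E_x\left[e^{-q\tau_n}u(X_{\tau_n})-\int_0^{\tau_n}e^{-qt}\cL_Du(X_t)\,\diff t-u'(0)\int_0^{\tau_n}e^{-qt}\,\diff\Lambda_t\right].
\]
Taking $u=\varphi_D$ shows that $\E_x\int_0^\tau e^{-qt}\,\diff\Lambda_t<\infty$. In particular, Markov strategies are admissible responses. By Lemma~\ref{lem:linear}(2) and $\varphi_D'(0)<0$, equation \eqref{eq:payoff} has a unique solution $u\in\cW$ with either boundary condition. Letting $n\to\infty$ identifies it with $V_i$.

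\underline{Sufficiency}. Assume \eqref{eq:opt-div} and \eqref{eq:opt-inj}, so that \eqref{eq:hjb} holds. Take any response and apply It\^o's formula to $e^{-qt}V_i(X_t)$. Apart from the discount factor, the $\diff t$ term is
\[
-F_i(X_t)\bigl(1-V_i'(X_t)\bigr)^+-\ell_tV_i'(X_t)\leq-\ell_t .
\]
Since $V_i'\leq\beta_i$, the continuous part and the jumps of $K$ contribute at most $\beta_i\,\diff K_t$. The shortfall contributes $V_i'(0)\,\diff\Lambda_t\leq\beta_i(1-\theta_{-i})\,\diff\Lambda_t$. Using $V_i\geq0$, we get
\[
\E\int_0^{\tau_n}e^{-qt}\ell_t\,\diff t\leq V_i(x)+\beta_i\,\E\int_{[0,\tau_n]}e^{-qt}\bigl(\diff K_t+(1-\theta_{-i})\,\diff\Lambda_t\bigr).
\]
Monotone convergence gives $J_i\leq V_i(x)$.

\underline{Necessity}. Let $\pi$ be a Markov equilibrium. The strategy $(0,0,0)$ has payoff zero, so $V_i\geq0$. Consider the Markov deviation
\[
\hat\ell=F_i\ind_{\{V_i'<1\}},\qquad\hat k=(1+\sup k_i)\ind_{\{V_i'>\beta_i\}} ,
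\]
with pledge $\hat\theta=1-\theta_{-i}$ if $V_i'(0)\geq\beta_i(1-\theta_{-i})$, and $\hat\theta=\theta_i$ otherwise. The second case occurs only for a bankruptcy profile. Let $\hat D$ be the new drift and $\hat V$ the new value function of shareholder $i$. The function $Z=V_i-\hat V$ is nonnegative, and
\[
\cL_{\hat D}Z=(\hat\ell-\ell_i)(1-V_i')+(\hat k-k_i)(V_i'-\beta_i),
\]
where both terms are nonnegative.

In the first case, $Z'(0)=V_i'(0)-\beta_i(1-\theta_{-i})\geq0$. In the second, $Z(0)=0$ and $Z\geq0$, so again $Z'(0)\geq0$. Lemma~\ref{lem:linear}(3) forces $Z'(0)=0$ and $\cL_{\hat D}Z=0$. This yields \eqref{eq:opt-div} and \eqref{eq:opt-inj}.

For the game without injections, the same proof applies with $K=\Lambda=0$ and $\hat k=\hat\theta=0$. \qed

\end{document}
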